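# RELAY: EXACT LIMITS OF CERTIFICATION WITH FEWER LABELS THAN CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit under label shift can account for an unobserved class by assigning it the worst possible gain. With $C$ classes and $N=o(C)$ labels, such an audit certifies nothing. This paper determines what can be certified in that regime when source examples are sampled at random and class probabilities are $O(1/C)$. Suppose a frozen witness has classwise error at most $\eta<1/2$. Put $\theta=\eta/(1-\eta)$, and let $m$ be the number of unlabeled target inputs, observed through the witness. Away from transition points, the minimax gap between a correction's gain and a valid lower bound converges to exactly $2\theta^k$, where $k=\lfloor \log\min(m,C)/\log(C/N)\rfloor\ge1$. The same labels do not reduce the limiting minimax error of prior recovery. Full access to target inputs changes the step heights but leaves the transitions in place, and a dictionary of $L$ priors stops helping once $\log L\gg N$. For witnesses with no accuracy guarantee and bounded row sums, the gap is controlled by the ambiguity modulus at a tolerance of order $1/k$, which is optimal.

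## 1 INTRODUCTION

Under label shift, a correction to a frozen classifier has target gain $D=q^\top d$. Here $q$ is the unknown target prior and $d_c$ is the improvement on class $c$. TailSafe (Anonymous, 2027) certifies this gain by retaining compatible priors from a finite dictionary and auditing the correction under each. Averaging across classes lets it work with few examples per class: its iNaturalist audit has 32,905 examples for 8,142 classes. Nearly every class must still appear, because an absent class is charged a gain of $-1$. Larger label spaces therefore raise a question: *what can be certified when almost every class is absent from the audit?*

A known prior would make this a routine importance-weighting problem, and a small dictionary is nearly as good. Without either, the prior is available only through the equation $Mq=\mu$, where $M$ is the witness confusion matrix and $\mu$ is the target witness distribution. The gain is $d^\top M^{-1}\mu$, and almost every column of $M$ is unobserved.

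Some information survives. A target input's witness value names a class. Occasionally the audit contains an example of that class, whose witness value names another class that is also represented. Such chains estimate successive terms of a series for $M^{-1}$. **The attainable precision is set by the length of the longest chains that the two samples supply in growing numbers.**

The paper makes three contributions:

- ❶ **Certification without a missing-mass charge.** A screened iteration, called Relay, gives finite-sample risk control without a dictionary.
- ❷ **An exact minimax gap.** A parity construction matches Relay's limiting gap, including its constant. It also separates certification from prior recovery and locates the dictionary size at which a dictionary ceases to help.
- ❸ **A resolution law for inaccurate witnesses.** Chains of length $k$ resolve prior ambiguity to a tolerance of order $1/k$, and no better.

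## 2 RELATED WORK

**Label-shift inference.** BBSE, RLLS and likelihood methods estimate the full weight vector (Lipton et al., 2018; Azizzadenesheli et al., 2019; Garg et al., 2020). Si et al. (2024) give finite-sample confidence regions for it, which Li et al. (2026) tighten by linear programming. Proposition 2 shows that $o(C)$ labels cannot improve the minimax $\ell_1$ error of the prior. Lee et al. (2026) study semiparametric efficiency for target parameters. TailSafe supplies the paired-gain formulation, the audit gap and the ambiguity dual used here. It separates certification from recovery through priors that are indistinguishable in the population. The separation below concerns an identified prior and a well-conditioned witness.

**Sublinear estimation.** The closest work is Kong & Valiant (2018). They estimate unexplained variance in linear regression from fewer samples than dimensions, by approximating an inverse covariance with a polynomial and estimating each term without bias. That strategy, and exponents of the form $1-1/k$, are borrowed here. Related expansions appear in Monte Carlo matrix inversion (Forsythe & Leibler, 1950) and higher-order influence functions (Robins et al., 2008). Kong and Valiant assume bounded fourth moments, which normalized one-hot designs lack, and their bounds match up to constants. Theorem 2 gives an exact limiting value for every step, jointly in two sample sizes.

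**Sampling from graphs.** Klusowski & Wu (2018) estimate motif counts from sampled vertices at rates that depend on the maximum degree. Their lower bounds use disjoint copies of graphs with matching small subgraphs. The ladders of Appendix B follow that principle, with masses chosen to satisfy the label-shift equation and attain the extremal bias. Relay needs no degree bound.

## 3 RELAY: SETUP AND METHOD

### 3.1 Deployment setting and audit gap

Source and target share their class-conditional input laws. The source prior $\rho$ is known, the target prior $q$ is unknown, and

$$\frac1{\Lambda C}\le\rho_c\le\frac{\Lambda}{C},\qquad 0\le q_c\le\frac BC \tag{1}$$

for constants $\Lambda\ge1$ and $B>2$. The evidence consists of $N$ i.i.d. labeled source examples and an independent batch of $m$ i.i.d. target inputs.

A baseline $h_0$, a corrected classifier $h_a$ and a witness $\phi:\mathcal X\to\Delta^{C-1}$ are fixed independently of this evidence. For each input, draw a class $W$ from $\phi(X)$. Define

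$$Z=\mathbf 1\{h_a(X)=Y\}-\mathbf 1\{h_0(X)=Y\},\qquad d_c=\mathbb E[Z\mid Y=c],\qquad M_{jc}=\Pr(W=j\mid Y=c),$$

together with $\mu=Mq$ and $D=q^\top d$. For $0<\eta<1/2$, the witness is *$\eta$-accurate* if $M_{cc}\ge1-\eta$ for every $c$. Write $\theta=\eta/(1-\eta)$.

Fix $\delta,\kappa>0$ with $\delta+\kappa<1$. The *minimax audit gap* of a model is the infimum of $\gamma$ for which some statistic $\underline D$ satisfies

$$\Pr(\underline D>D)\le\delta,\qquad \Pr(\underline D<D-\gamma)\le\kappa \tag{2}$$

on every instance of the model. Two models are considered.

- **Witness access**, with gap $\Gamma_{\rm wit}$. The witness is $\eta$-accurate. Source examples are seen in full, and target inputs are seen through $\phi$, as in TailSafe.
- **Full access**, with gap $\Gamma_{\rm full}$. The witness is the baseline itself, $W=h_0(X)$, and is $\eta$-accurate. All inputs are seen in full.

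Limits are taken as $C\to\infty$, with $\Lambda,B,\eta,\delta,\kappa$ fixed. Set

$$\Psi_k=\min(m,C)\,(N/C)^k. \tag{3}$$

The evidence has *depth* $k\ge1$ if $\Psi_k\to\infty$ and $\Psi_{k+1}\to0$. This forces $N=o(C)$. If $N=C^\alpha$ and $m=C^{\alpha'}$, the depth is $\lfloor\min(\alpha',1)/(1-\alpha)\rfloor$ whenever that ratio exceeds one and is not an integer.

### 3.2 Screened weight iteration

Let $U=U(X,Y)$ be a bounded outcome with class means $u_c$. A block of $n$ source examples and a block of $p$ target inputs give the unbiased estimates

$$\widehat M=\frac1n\sum_{l=1}^n\frac{e_{W_l}e_{Y_l}^\top}{\rho_{Y_l}},\qquad \widehat u=\frac1n\sum_{l=1}^n\frac{U_le_{Y_l}}{\rho_{Y_l}},\qquad \widehat\mu=\frac1p\sum_{l=1}^pe_{W^t_l}, \tag{4}$$

where $e_j$ is a coordinate vector.

Many classes may be confused with a single class that the audit never observes. Weight then accumulates there and inflates the variance. A *screen* removes such classes. It takes a pilot of $n$ source examples and $p$ target inputs, and returns the diagonal projection $S$ that zeroes every class occurring as a witness value in the pilot. By Eq 1, it removes target prior mass at most $B(n+p)/C$.

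Using fresh blocks and a fresh screen at each step, Relay computes

$$x_0=0,\qquad x_i=S_i\Big(x_{i-1}+\frac{\widehat\mu_i-\widehat M_ix_{i-1}}{1-\eta}\Big),\qquad i=1,\dots,k. \tag{5}$$

A final source block gives the estimate $\widehat u^\top x_k$ of $q^\top u$. The procedure uses $(2k+1)n$ labels and $2kp$ target inputs. The vector $x_k$ is sparse and signed, and need not be close to $q$.

## 4 GUARANTEES AND LIMITS

### 4.1 Risk control without a missing-mass charge

**Theorem 1 (Finite-sample certificate).** *Let the witness be $\eta$-accurate, $|U|\le b$, $n\le C$ and $r=\Lambda C/n$. With probability at least $1-\delta$,*

$$|\widehat u^\top x_k-q^\top u|\le\|u\|_\infty\Big(\theta^k+\frac{kB(n+p)}C\Big)+b\sqrt{\frac{2(16r)^k}{p\,\delta}}. \tag{6}$$

Each step contracts the bias by $\theta$ and multiplies the variance bound by $O(C/n)$. Appendix A gives the proof.

Group budgets are covered by the same weights. For a class group $g$ with deterioration budget $\beta_g\ge0$, take $U=\mathbf 1\{Y\in g\}(Z+\beta_g)$. The budget holds exactly when $q^\top u\ge0$. Subtract the radius in Eq 6, with $\|u\|_\infty$ and $b$ replaced by $1+\beta_g$, and execute only if every resulting bound is nonnegative. An erroneous release requires the bound for one fixed violated budget to fail, so it has probability at most $\delta$. This is the intersection–union argument (Berger & Hsu, 1996) that TailSafe also uses.

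The probability in Theorem 1 includes the draw of the source labels. TailSafe conditions on those labels, and under that stronger requirement its charge is unavoidable.

**Proposition 1 (Cost of conditioning).** *Under witness access, if $\Pr(\underline D>D\mid Y_1,\dots,Y_N)\le\delta$ is required on every instance, then the gap is at least $2-2N/C$.*

### 4.2 The exact audit gap

**Theorem 2 (Minimax staircase).** *Suppose the evidence has depth $k$.*

*(a) Under witness access,*

$$\Gamma_{\rm wit}\longrightarrow2\theta^k. \tag{7}$$

*(b) Under full access,*

$$\theta^{k+1}\le\liminf\Gamma_{\rm full}\le\limsup\Gamma_{\rm full}\le2(1-\eta)\,\theta^{k+1}. \tag{8}$$

*The left inequality already holds for a fixed additive logit correction. If $m=O(N)$, then $\Gamma_{\rm full}\to2(1-\eta)\theta^{k+1}$.*

The lower bound splits the classes into small ladders (Appendix B). Within each ladder, the sign of the gain is a product of $k+2$ hidden signs. A target input reveals at most one of them, and so does a labeled example. When $\Psi_{k+1}\to0$, with high probability no ladder has all its signs revealed.

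For $m\ge C$, $k\ge2$ and $2\theta^k<\gamma<2\theta^{k-1}$, part (a) shows that $\Theta(C^{1-1/k})$ labels are necessary and sufficient for gap $\gamma$. Target inputs substitute for labels according to Eq 3 until $m$ reaches $C$. The intervals in Eq 8 are disjoint for different $k$, so full access has the same transitions.

### 4.3 Prior recovery and dictionaries

**Proposition 2 (Labels do not help recovery).** *If $N=o(C)$, then under either access model and for any $m$, every estimator $\widehat q\in\mathbb R^C$ has worst-case risk $\mathbb E\|\widehat q-q\|_1\ge\theta-o(1)$. The estimator $\widehat\mu/(1-\eta)$, formed from the whole target batch without labels, has risk at most $\theta+2\sqrt{C/m}$.*

Thus a worst-case bound on the prior's error cannot explain any step of Eq 7 after the first. The improvement from $\theta$ to $\theta^k$ is available only for the gain.

Now let the auditor know a dictionary of at most $L$ priors that satisfy Eq 1 and include $q$. Write $\Gamma_L$ for the largest witness-access gap over such dictionaries.

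**Proposition 3 (Dictionary threshold).** *Suppose $m\ge C$ and the evidence has depth $k$. If $\log L=o(N)$, then $\Gamma_L\to0$. If $\log_2L-N\to\infty$, then $\Gamma_L\to2\theta^k$.*

A dictionary described by slightly more than $N$ bits can therefore be as hard as the unrestricted family, although $N=o(C)$. Appendix C proves Propositions 1–3.

### 4.4 Witnesses without an accuracy guarantee

Tail classes may have low recall, and $M$ may be singular. Say that the witness has *load at most $R$* if every row of $M$ sums to at most $R$. Define

$$\omega_M(d,\varepsilon)=\sup\big\{|d^\top(q'-q'')|:\ q',q''\in\Delta^{C-1},\ \|M(q'-q'')\|_1\le\varepsilon\big\}. \tag{9}$$

This is TailSafe's ambiguity modulus with the tolerance measured in $\ell_1$. It is no larger than the original sup-norm version.

**Theorem 3 (Resolution at depth $k$).** *Fix $R\ge2$ and suppose the evidence has depth $k\ge2$. Consider all witnesses of load at most $R$, with target inputs seen through the witness.*

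*(a) There is a statistic with $\Pr(\underline D>D)\le\delta$ on every such instance, for which, with probability at least $1-\kappa$,*

$$D-\underline D\le K\,[\omega_M(d,\varepsilon)+\varepsilon]+o(1). \tag{10}$$

*Here $K=\sqrt B$, $\varepsilon=20\sqrt R/k$, and the remainder is uniform over instances.*

*(b) If any statistic has these properties with constants $K$ and $\varepsilon$, then $\varepsilon\ge1/(eK(k+1))$.*

The statistic estimates a bound on its own bias from the same data. Its validity therefore requires neither invertibility nor knowledge of the modulus (Appendix D).

## 5 A WORKED EXAMPLE

Table 1 evaluates the limits for classwise accuracy of at least 90%. In every row, the fraction of classes observed tends to zero, so a bound that charges missing mass tends to $-1$.

Table 1: Limiting values for $\eta=0.1$ and $N=m=C^\alpha$. Gaps are in percentage points. Entries are calculated from Theorem 2 and Proposition 2.

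| Range of $\alpha$ | Depth | $\Gamma_{\rm wit}$ | $\Gamma_{\rm full}$ | Minimax $\ell_1$ error of the prior |
|---|---|---|---|---|
| $(1/2,\,2/3)$ | 1 | 22.2 | 2.22 | at least $1/9$ |
| $(2/3,\,3/4)$ | 2 | 2.47 | 0.247 | at least $1/9$ |
| $(3/4,\,4/5)$ | 3 | 0.274 | 0.0274 | at least $1/9$ |

## 6 CONCLUSION

A randomly sampled audit can certify a correction while observing a vanishing fraction of the classes. With an accurate witness, each additional link in the available chains multiplies the minimax gap by exactly the witness's error odds. Over the same range of label budgets, the minimax error of prior recovery does not move.

# APPENDIX

## A FINITE-SAMPLE RISK CONTROL

### A.1 Block moments and screening

Note that $r\ge1$ and $1/(n\rho_c)\le r$. Bounding each summand's variance in Eq 4 by its second moment gives, for fixed vectors $x$ and $f$,

$$\mathbb E\|(\widehat M-M)x\|_2^2\le r\|x\|_2^2,\quad \operatorname{Var}(f^\top\widehat Mx)\le r\|f\|_\infty^2\|x\|_2^2,\quad \operatorname{Var}(\widehat u^\top x)\le b^2r\|x\|_2^2, \tag{A.1}$$

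$$\mathbb E\|\widehat\mu-\mu\|_2^2\le1/p,\qquad \operatorname{Var}(f^\top\widehat\mu)\le\|f\|_\infty^2/p. \tag{A.2}$$

**Lemma 1 (Screening).** *If the screen $S$ is independent of $\widehat M$ and $\widehat\mu$, then $\mathbb E\|S\widehat Mx\|_2^2\le2r\|x\|_2^2$ for every fixed $x$, and $\mathbb E\|S\widehat\mu\|_2^2\le2/p$.*

*Proof.* Let $\nu=M\rho$. Coordinate $j$ survives with probability $(1-\nu_j)^n(1-\mu_j)^p$. Cauchy–Schwarz gives $(Mx)_j^2\le\nu_j\sum_cM_{jc}x_c^2/\rho_c$. Since $t(1-t)^n\le1/n$ on $[0,1]$ and the columns of $M$ sum to one,

$$\mathbb E\|SMx\|_2^2\le\frac1n\sum_c\frac{x_c^2}{\rho_c}\le r\|x\|_2^2,\qquad \mathbb E\|S\mu\|_2^2\le\sum_j\mu_j^2(1-\mu_j)^p\le\frac1p.$$

The estimation errors are centered given $S$, and $S$ does not increase norms. Adding Eqs A.1 and A.2 finishes the proof. □

### A.2 Proof of Theorem 1

**Contraction.** Put $A=I-M/(1-\eta)$. Because $M_{cc}\ge1-\eta$, all entries of $A$ are nonpositive. Each column sums to $-\theta$, so

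$$\|Ax\|_1\le\theta\|x\|_1,\qquad\|A^\top f\|_\infty\le\theta\|f\|_\infty. \tag{A.3}$$

**Size of the iterates.** Let $v_i=(\mathbb E\|x_i\|_2^2)^{1/2}$. The data of step $i$ are independent of $x_{i-1}$. Lemma 1, Minkowski's inequality and $1/(1-\eta)\le2$ give

$$v_i\le(1+2\sqrt{2r})\,v_{i-1}+2\sqrt{2/p}\le4\sqrt r\,v_{i-1}+3/\sqrt p.$$

Starting from $v_0=0$, the geometric sum yields $v_i\le4(4\sqrt r)^{i-1}/\sqrt p$. Hence

$$rv_i^2\le(16r)^i/p. \tag{A.4}$$

**Error decomposition.** Define $\xi_i=[(\widehat\mu_i-\mu)-(\widehat M_i-M)x_{i-1}]/(1-\eta)$. Since $q=Aq+\mu/(1-\eta)$,

$$q-x_i=(I-S_i)q+S_iA(q-x_{i-1})-S_i\xi_i.$$

Set $f_k=u$ and $f_{i-1}=A^\top S_if_i$. These vectors depend only on the screens, and $\|f_i\|_\infty\le\theta^{k-i}\|u\|_\infty$. Multiplying the last display by $f_i^\top$ and telescoping gives

$$q^\top u-\widehat u^\top x_k=\Big[f_0^\top q+\sum_{i=1}^kf_i^\top(I-S_i)q\Big]-\Big[\sum_{i=1}^kf_i^\top S_i\xi_i+(\widehat u-u)^\top x_k\Big].$$

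The first bracket has absolute value at most $\|u\|_\infty[\theta^k+kB(n+p)/C]$ for every realization.

Conditional on all screens, the $k+1$ terms in the second bracket are martingale differences, so they are orthogonal. Eqs A.1, A.2 and A.4 give

$$\mathbb E(f_i^\top S_i\xi_i)^2\le4b^2\Big(\frac1p+rv_{i-1}^2\Big)\le\frac{8b^2(16r)^{i-1}}p.$$

These bounds sum to at most $b^2(16r)^k/p$. The last term has second moment at most $b^2rv_k^2\le b^2(16r)^k/p$. Chebyshev's inequality proves Eq 6. □

### A.3 Upper bounds in Theorem 2

Choose

$$n=\Big\lfloor\frac N{2k+1}\Big\rfloor,\qquad p=\Big\lfloor\frac{\min(m,C)}{2k\sqrt{\Psi_k}}\Big\rfloor.$$

For large $C$, both $N$ and $\min(m,C)$ are at least $\Psi_k$, so $n,p\to\infty$. Also $(n+p)/C\to0$ and $r^k/p=O(\Psi_k^{-1/2})\to0$.

For part (a), apply Theorem 1 to $U=Z$ at level $\min(\delta,\kappa)$, using $\|d\|_\infty\le1$. The radius is $\theta^k+o(1)$. Subtracting it from the estimate gives Eq 2 with $\gamma=2\theta^k+o(1)$.

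For part (b), write

$$Z=U+\eta-\mathbf 1\{h_a(X)\ne h_0(X)\}.$$

The variable $U+\eta$ vanishes when the baseline is correct and otherwise lies in $\{0,1,2\}$. Its class means lie in $[0,2\eta]$, so $\|u\|_\infty\le\eta$ and $|U|\le2$. Theorem 1 estimates $q^\top u$ within $\eta\theta^k+o(1)$. Under full access, the target batch estimates the disagreement rate with variance at most $1/m$. A union bound gives gap $2\eta\theta^k+o(1)=2(1-\eta)\theta^{k+1}+o(1)$. □

## B LOWER BOUNDS FROM PARITY LADDERS

### B.1 Construction

A *ladder of height* $\ell\ge1$ has layers $0,\dots,\ell$ with weights

$$w_j=(1-\theta)\theta^j\quad(j<\ell),\qquad w_\ell=\theta^\ell,$$

which sum to one. Layer $j$ has two sides, labeled $\pm1$, each with $n_j=\lceil Tw_j\rceil$ classes. Here $T$ is a large constant. Every class $c$ in the last layer is matched with a *partner* $\bar c$ on the opposite side.

A ladder has $J\le2(T+\ell+1)$ classes. Form $G=\lfloor C/J\rfloor$ disjoint ladders, with the layout known to the auditor. Leftover classes have zero target mass and $W=h_0=h_a=Y$.

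Fix a global sign $\sigma$. Each ladder has hidden signs $s_0,\dots,s_\ell$, which define

$$t_j=s_js_{j+1}\quad(j<\ell),\qquad t_\ell=\sigma s_\ell.$$

**Prior.** Spread mass $w_j/G$ uniformly over side $s_j$ of layer $j$. Then $Cq_c\le C/(TG)\to J/T$. Since $B>2$, Eq 1 holds when $T$, and then $C$, are large enough.

**Witness.** Let $c$ lie on side $\tau$ of layer $j$. Given $Y=c$, set $W=c$ with probability $1-\eta$. Otherwise draw $W$ uniformly from side $-\tau t_j$ of layer $j+1$ if $j<\ell$, and set $W=\bar c$ if $j=\ell$. The input will contain $W$, and $\phi(X)=e_W$. This witness is $\eta$-accurate.

**Lemma 2 (Cancellation).** *Under the target, the probability that $W$ falls in a given layer of a given ladder does not depend on the signs. Within layer $0$, $W$ is uniform on side $s_0$. Within every other layer, it is uniform on the whole layer.*

*Proof.* Omit the common factor $1/G$. Side $s_j$ of layer $j$ receives the correct mass $(1-\eta)w_j$ and no errors. Layer $0$ receives nothing else. For $j\ge1$, errors from layer $j-1$ land on side $-s_{j-1}t_{j-1}=-s_j$. If $j<\ell$, their mass is $\eta w_{j-1}=(1-\eta)w_j$. If $j=\ell$, that side also receives the last layer's own errors, for a total of

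$$\eta(w_{\ell-1}+w_\ell)=\eta\theta^{\ell-1}=(1-\eta)w_\ell.$$

All masses are uniform within a side. □

### B.2 Three families of corrections

In each family, the hidden signs are independent and uniform unless stated otherwise. The maps $\phi,h_0,h_a$ do not depend on them.

**Family I (witness access).** Take $\ell=k$ and $X=(W,h_0,h_a)\in[C]^3$, so the classifiers read coordinates of the input. For labels outside the last layer, set $h_0=h_a=W$. For a label $c$ in the last layer, set $(h_0,h_a)=(\bar c,c)$ if $c$ is on side $t_k$, and $(c,\bar c)$ otherwise. On the side carrying target mass, $d_c=s_kt_k=\sigma$. Thus $D=\sigma\theta^k$.

**Family II (full access, logit correction).** Take $\ell=k+1$, fix $s_{k+1}=\sigma$, and let $X=W=h_0$. The correction replaces each prediction on side $-1$ of the last layer by its partner.

This is an additive logit correction. Give score $0$ to class $W$, score $-1$ to its partner if it has one, and score $-3$ to all other classes. Then add $2$ to every class on side $+1$ of a last layer.

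The class gains are $\eta$ on that side, $-(1-\eta)$ on the opposite side, and zero elsewhere. Thus $D=\eta\theta^{k+1}$ if $\sigma=1$, and $D=-(1-\eta)\theta^{k+1}$ if $\sigma=-1$.

**Family III (full access, $m=O(N)$).** Take $\ell=k$, $X=(W,h_a)$ and $h_0=W$. For labels outside the last layer, set $h_a=W$. For a last-layer label $c$ on side $t_k$, set $h_a=c$. For a last-layer label $c$ on side $-t_k$, let

$$(W,h_a)=(c,c),\ (c,\bar c),\ (\bar c,\bar c)\quad\text{with probabilities}\quad1-2\eta,\ \eta,\ \eta.$$

The gains on the two sides are $\eta$ and $-\eta$, so $D=\sigma\eta\theta^k$.

The inputs with $h_a\ne W$ are the pairs $(c,\bar c)$ with $c$ on side $-t_k$. Each has target mass $\eta w_k/(Gn_k)$ for either value of $s_k$. By Lemma 2, the target law of $X$, given that $W$ is in this layer, therefore depends only on $t_k$.

### B.3 Indistinguishability

Let $\mathbb P_\sigma$ be the law of the auditor's observations, averaged over the hidden signs.

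**Lemma 3.** *In each family, $\operatorname{TV}(\mathbb P_+,\mathbb P_-)=O(\Psi_{k+1})$.*

*Proof.* Call $s_0,t_0,\dots,t_k$ the *shares* of a ladder. In every family, they are uniform over the sign vectors with product $\sigma$, independently across ladders. Any proper subset of a ladder's shares is therefore uniform under both values of $\sigma$.

Condition on a record listing every source label, and the ladder and layer of every target witness value. By Lemma 2, the record is independent of the signs and has the same law for both $\sigma$. Given the record and the signs, the observations are independent. Each one's law depends on at most one share, which it is said to *touch*:

- A source example from layer $j\le k$ touches $t_j$.
- A target observation in layer $0$ touches $s_0$.
- In Family III, a target observation in layer $k$ touches $t_k$.

All other observations touch nothing. Call a ladder *exposed* if all its shares are touched. For any record with no exposed ladder, the conditional laws under $\sigma=\pm1$ coincide. The total variation is thus at most the probability that some ladder is exposed.

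In Families I and II, exposure requires a target observation and $k+1$ distinct source examples in the same ladder. Independence of the samples and a union bound give probability at most

$$G\min(1,m/G)\,(\Lambda JN/C)^{k+1}\le(\Lambda J)^{k+1}\Psi_{k+1}.$$

In Family III, exposure requires a target observation and $k+1$ further observations of either kind. Its probability is at most $m(\Lambda JN/C+m/G)^{k+1}$, which is $O(\Psi_{k+1})$ because $m=O(N)=o(C)$. □

*Proof of the lower bounds in Theorem 2.* Let $D_+>D_-$ be a family's two gains. Suppose Eq 2 holds with $\gamma<D_+-D_-$. Then the event $\{\underline D>D_-\}$ has probability at least $1-\kappa$ under $\mathbb P_+$ and at most $\delta$ under $\mathbb P_-$. This contradicts Lemma 3 for large $C$. In the three families, $D_+-D_-$ equals $2\theta^k$, $\theta^{k+1}$ and $2\eta\theta^k$, respectively. □

## C CONDITIONING, RECOVERY AND DICTIONARIES

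### C.1 Proof of Proposition 1

Take $W=Y$, a uniform target prior and $Z\equiv1$, on the input space of Family I. Then $D=1$. Fix any realization of the source labels, and form a second instance by setting $Z\equiv-1$ on every unobserved class. Its gain is at most $-1+2N/C$.

Given those labels, the two instances generate the same observations. Conditional validity for the second forces $\underline D\le-1+2N/C$ with conditional probability at least $1-\delta$ on the first. Average over the labels and use $1-\delta>\kappa$. □

### C.2 Proof of Proposition 2

Use ladders of height one, with $X=W=h_0=h_a$ and independent uniform signs. A given ladder contains no source example with probability at least $1-\Lambda JN/C$. On that event, Lemma 2 shows that its sign $s_1$ is uniform given all observations.

The two possible restrictions of $q$ to that ladder's layer $1$ are at $\ell_1$ distance $2\theta/G$. Every estimator therefore has conditional expected error at least $\theta/G$ there. Summing over ladders gives risk at least $\theta(1-\Lambda JN/C)$.

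For the upper bound, Eq A.3 gives $\|q-\mu/(1-\eta)\|_1=\|Aq\|_1\le\theta$. Eq A.2 and Cauchy–Schwarz give $\mathbb E\|\widehat\mu-\mu\|_1\le\sqrt{C/m}$. □

### C.3 Proof of Proposition 3

**Small dictionaries.** This half is the minimum-distance argument of Yatracos (1985). Let $\mathcal F$ contain the vectors $\operatorname{sign}(q'-q'')$ for all dictionary pairs. For $\Delta=q'-q''$ and $f=\operatorname{sign}\Delta$, Eq A.3 gives

$$f^\top M\Delta=(1-\eta)(\|\Delta\|_1-f^\top A\Delta)\ge(1-2\eta)\|\Delta\|_1. \tag{C.1}$$

Compute $\widehat M,\widehat d,\widehat\mu$ from the whole samples. There are at most $L^3+L$ statistics of the forms $f^\top(\widehat\mu-\widehat Mq')$ and $\widehat d^\top q'$. They are built from averages of independent terms bounded by $B\Lambda$. By Hoeffding's inequality, with probability at least $1-\min(\delta,\kappa)$ they all lie within $\zeta=O(\sqrt{\log(2L)/N})$ of their means.

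Let $\widehat q$ minimize $\max_{f\in\mathcal F}|f^\top(\widehat\mu-\widehat Mq')|$ over the dictionary. On that event, $|f^\top M(q-\widehat q)|\le2\zeta$ for all $f\in\mathcal F$. Eq C.1 then gives

$$|\widehat d^\top\widehat q-D|\le\zeta+\frac{2\zeta}{1-2\eta}\longrightarrow0.$$

**Large dictionaries.** The upper bound follows from Theorem 2. For the lower bound, modify Family I by fixing $s_0=1$ in every ladder. The target witness law is then constant.

Put $\lambda=\lfloor\log_2L\rfloor$. For ladder $i$, choose vectors $a_{i0},\dots,a_{i,k-1}\in\mathbb F_2^\lambda$ and let $a_{ik}$ be their sum. Draw one uniform $z\in\mathbb F_2^\lambda$, common to all ladders, and set

$$t_j=(-1)^{\langle a_{ij},z\rangle}\quad(j<k),\qquad t_k=\sigma(-1)^{\langle a_{ik},z\rangle}.$$

The shares still have product $\sigma$, so $D=\sigma\theta^k$. For fixed vectors $a_{ij}$, the prior depends only on $z$ and ranges over a dictionary of size at most $L$.

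Choose the vectors with $j<k$ independently and uniformly. Any proper subset of $a_{i0},\dots,a_{ik}$ is then independent and uniform. Since $m\ge C$, the probability that some ladder has source examples in all its layers is at most $G(\Lambda JN/C)^{k+1}=O(\Psi_{k+1})$. Otherwise, the at most $N$ touched vectors are linearly independent except with probability at most $2^{N-\lambda}$.

Hence some fixed choice of vectors makes the touched vectors linearly independent with probability $1-o(1)$ over the source labels. On that event, the touched shares are uniform under both values of $\sigma$. Thus $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\to0$, and the testing argument of Appendix B.3 applies. □

## D RESOLUTION WITHOUT AN ACCURACY GUARANTEE

### D.1 A polynomial approximation and its bias

Set $t=\lfloor(k-2)/4\rfloor$, so that $4t+2\le k\le5(2t+1)$. Define the degree-$t$ polynomial $\pi$ by

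$$\pi(\sin^2\vartheta)=\frac{\sin((2t+1)\vartheta)}{(2t+1)\sin\vartheta}.$$

This is a classical Chebyshev residual polynomial for ill-posed problems (Nemirovskii & Polyak, 1984). It satisfies $\pi(0)=1$, $|\pi(z^2)|\le1$ and $z|\pi(z^2)|\le1/(2t+1)$ for $z\in[0,1]$.

The columns of $M$ sum to one and its rows sum to at most $R$, so $\|M\|_{\rm op}^2\le R$. Put $H=M^\top M/R$ and

$$D'=d^\top(I-\pi(H))q,\qquad Q=\|\pi(H)d\|_2^2/C.$$

Since $\|q\|_2^2\le B/C$,

$$|D-D'|\le\sqrt{BQ}. \tag{D.1}$$

**Lemma 4.** *For $\varepsilon=20\sqrt R/k$, one has $2\sqrt Q\le\omega_M(d,\varepsilon)+\varepsilon$.*

*Proof.* Write $\operatorname{osc}(y)=\max_cy_c-\min_cy_c$. Fix $v\in\mathbb R^C$, and let $b$ be the midpoint of the range of $d-M^\top v$. Then $|b|\le1+\|v\|_\infty$. Because $M^\top\mathbf 1=\mathbf 1$,

$$d=M^\top(v+b\mathbf 1)+y,\qquad\|y\|_\infty=\tfrac12\operatorname{osc}(d-M^\top v).$$

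The bounds on $\pi$ give $\|\pi(H)\|_{\rm op}\le1$ and $\|\pi(H)M^\top\|_{\rm op}\le\sqrt R/(2t+1)\le\varepsilon/4$. Therefore

$$2\sqrt Q\le\varepsilon/2+\varepsilon\|v\|_\infty+\operatorname{osc}(d-M^\top v).$$

TailSafe's Proposition 1, an instance of linear-programming duality, states that for every matrix $M'$,

$$\sup_{\substack{q',q''\in\Delta^{C-1}\\ \|M'(q'-q'')\|_\infty\le\varepsilon}}|d^\top(q'-q'')|=\inf_{v'}\{\varepsilon\|v'\|_1+\operatorname{osc}(d-M'^\top v')\}.$$

Apply it to the matrix with rows $s^\top M$, $s\in\{\pm1\}^C$. The left side becomes $\omega_M(d,\varepsilon)$. Each $v'$ defines $v=\sum_sv'_ss$, with $M^\top v=M'^\top v'$ and $\|v\|_\infty\le\|v'\|_1$. Taking the infimum proves the claim. □

### D.2 Estimating the approximation and the bias bound

**Lemma 5.** *For $k\le N\le C$, both $D'$ and $Q$ have unbiased estimators with variance at most $c_0/\Psi_k$, where $c_0$ is computable from $k,R,B,\Lambda$.*

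*Proof.* With coefficients depending only on $k$ and $R$, the quantities $D'$ and $Q$ are linear combinations of, respectively,

$$d^\top(M^\top M)^{j-1}M^\top\mu\quad(1\le j\le t),\qquad d^\top(M^\top M)^jd/C\quad(0\le j\le2t).$$

Each term has at most $4t+2\le k$ factors among $d,M,M^\top$. Split the source sample into $k$ blocks of size $n=\lfloor N/k\rfloor$, and put $r=\Lambda C/n$. Within each term, estimate distinct factors from distinct blocks by Eq 4. Estimate $\mu$ from the whole target batch. Independence makes each resulting product unbiased.

Call a random vector $y$ *$V$-controlled* if $\mathbb E\|y\|_2^2\le V$ and $\operatorname{Var}(f^\top y)\le V\|f\|_\infty^2$ for every fixed $f$. The products are analyzed from right to left.

*First factor.* Since $\|\mu\|_2^2\le\|\mu\|_\infty\le RB/C$, the vector $\widehat\mu$ is $(RB/C+1/m)$-controlled. Since $\|d\|_2^2\le C$ and $\sum_c1/(n\rho_c)\le rC$, the vector $\widehat d/C$ is $(2r/C)$-controlled.

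*Middle factors.* Let $F\in\{M,M^\top\}$. The first two bounds of Eq A.1 hold for $\widehat F$ with $Rr$ in place of $r$. For $F=M^\top$, this follows from $\sum_{j,c}M_{jc}x_j^2/(n\rho_c)\le Rr\|x\|_2^2$. Also $\|F\|_{\rm op}^2\le R$ and $\|F^\top f\|_\infty\le R\|f\|_\infty$. If $y$ is $V$-controlled and independent of $\widehat F$, conditioning on $y$ gives

$$\mathbb E\|\widehat Fy\|_2^2\le(R+Rr)V,\qquad\operatorname{Var}(f^\top\widehat Fy)\le(R^2+Rr)V\|f\|_\infty^2.$$

Thus $\widehat Fy$ is $(2R^2rV)$-controlled.

*Last factor.* For an independent $\widehat d$, the same conditioning gives $\operatorname{Var}(\widehat d^\top y)\le(1+r)V$.

Each source factor contributes one factor $O(r)$. Every product therefore has variance $O(r^k/\min(m,C))=O(1/\Psi_k)$. Minkowski's inequality extends this to the linear combinations. □

### D.3 Proof of Theorem 3

**Part (a).** Let $\zeta^2=2c_0/(\Psi_k\min(\delta,\kappa))$. By Lemma 5 and Chebyshev's inequality, both estimates are within $\zeta$ of their means with probability at least $1-\min(\delta,\kappa)$. Define

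$$\underline D=\widehat D'-\zeta-\sqrt{B\max(\widehat Q+\zeta,0)}.$$

On that event, Eq D.1 gives

$$0\le D-\underline D\le2\sqrt{BQ}+2\zeta+\sqrt{2B\zeta}.$$

Lemma 4 and $\zeta\to0$ prove Eq 10.

**Part (b).** Use Family I with $\eta=k/(2k+1)$, so that $\theta=k/(k+1)$ and $\theta^k\ge1/e$.

Rows of $M$ for layer $0$ and for leftover classes sum to at most one. A row in layer $j\ge1$ sums to $1-\eta+\eta n_{j-1}/n_j$, plus $\eta$ in the last layer. In both cases the limit as $T\to\infty$ is $2(1-\eta)<2$. The load is therefore at most $R$ for large $T$.

Eq C.1 implies $\|M\Delta\|_1\ge\|\Delta\|_1/(2k+1)$, so $\omega_M(d,\varepsilon)\le(2k+1)\varepsilon$ throughout the family. Eq 10 then gives a gap of at most $K(2k+2)\varepsilon+o(1)$. Appendix B.3 shows that the gap on this family is at least $2\theta^k\ge2/e$ for large $C$. Hence $\varepsilon\ge1/(eK(k+1))$. □

## E LIMITATIONS

**Assumptions.** The results require exact label shift, a known source prior, the bounds in Eq 1 and i.i.d. source labels. They do not cover an audit whose classes were chosen by hand. The correction must be selected from separate data. Theorem 1 needs an accuracy bound for every class, which Theorem 3 replaces with a load bound.

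**Finite-sample constants.** The exact gaps are limits as $C\to\infty$ at fixed depth. The constants in Eq 6 and Theorem 3 are too large to give useful certificates at the benchmark sizes in TailSafe. No empirical claim is made.

**Cases left open.** For full access with $m/N$ unbounded, the step heights are determined only within the factor $2(1-\eta)<2$. The gap inside a transition window, where $\Psi_k$ has a finite positive limit, is not determined.
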